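\documentclass[twoside,11pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\FrakA}{\mathfrak{A}}
\newcommand{\FrakB}{\mathfrak{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\InfEx}{\mathbf{InfEx}_{\cong}}
\newcommand{\embedsFin}{\hookrightarrow_{\mathrm{fin}}}
\DeclareMathOperator{\chara}{char}

\title[Learning Equivalence Structures by Tell-Tales]{Learning Equivalence Structures by Tell-Tales: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fokina, K\"otzing, and San Mauro characterized the families of equivalence structures without infinite classes that can be learned in the limit from informant, up to isomorphism: they are the finitely separable families. We give a self-contained proof of about one page. In one direction, the learner outputs the first unrefuted entry of a fixed list. In the other, a learner is defeated by reordering the elements of a single structure. The only combinatorial step is an exchange of two equivalence classes. The same learner gives the known $\mathbf{0}''$ bound for uniformly enumerable families.

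One clause in the printed definition of finite separability must be applied to finite sets of components, as the original proof applies it, rather than to single components. We show by an example that the characterization is false otherwise.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that the natural numbers have been divided into finite groups, and that we are told, one pair at a time, which numbers share a group and which do not. We want to find out how many groups there are of each size. Since any group may still grow, we are allowed to revise our guess, as long as the guesses eventually settle on the right answer. This is \emph{explanatory learning from informant} up to isomorphism, or $\InfEx$-learning. For which families of possible answers is there a strategy that always succeeds?

Learning in the limit was introduced by Gold~\cite{Gold}, and Angluin~\cite{Angluin} characterized the learnable families of languages by means of finite subsets called \emph{tell-tales}. The question above is due to Fokina, K\"otzing, and San Mauro~\cite{FKS}. Their main theorem answers it by a condition on class sizes, \emph{finite separability}.

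The strategy we use already appears in a small case. Write $[k_0:n_0,\ldots,k_r:n_r]$ for the isomorphism type with $n_i$ classes of size $k_i$ and no other classes.

\begin{example}\label{ex:intro}
The types $[1:1,3:\omega]$ and $[2:1,3:\omega]$ have the same finite substructures, yet they can be learned together. List all statements ``$X$ is a class'', where $X$ is a set of one or two numbers. The data eventually refute each false statement and never refute the true one. So the first unrefuted statement is eventually the true one, and the size of its $X$ gives the answer.
\end{example}

We know of two earlier routes to the characterization. The proof in~\cite{FKS} uses two learners. The first searches among structures that are minimal under finite embeddability, in order to find the finite bi-embeddability type of the target. Each structure of that type is then assigned a separator, and the separators are shown to be finite and to form an antichain. The second learner runs on top of the first and tracks how long each separator has appeared to be realized. The converse builds a structure in stages, switching between targets, and then has to identify its isomorphism type.

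The other route starts from results on arbitrary structures. Bazhenov, Fokina, and San Mauro~\cite[Theorem~3.1]{BFS} proved that a family is learnable exactly when its members are distinguished by infinitary $\Sigma_2$ sentences. They use the Pullback Theorem for Turing computable embeddings~\cite{KMV}, and they point to a similar earlier result of Martin and Osherson~\cite{MO}. Cipriani and Rossegger~\cite[Theorem~4]{CR} deduced the criterion closest to ours: each member has a tuple whose universal type is satisfied in no nonisomorphic member. To reach finite separability in this way, one must prove the general theorem, then determine the universal types in equivalence structures, and then compare the outcome with the definition in~\cite{FKS}.

Our proof, in Section~\ref{sec:main}, adds just one test to Example~\ref{ex:intro}. The learner lists statements of the form ``these finitely many sets are classes of the input, and every finite part of the input embeds into $\S$''. Both halves can be refuted by finite data, so they can be tested together. This removes the first learner, the minimal structures, the antichain argument, and the tracking of separators. For the converse we only reorder the elements of one fixed structure, so there is no isomorphism type to identify at the end. The proof uses no infinitary logic and no result from the literature.

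The underlying methods are classical. The learner is an instance of Gold's identification by enumeration; for learners that enumerate pairs of a hypothesis and a witness, see \cite[Theorem~6]{RSS} and \cite[Lemma~3]{BFRSV}. Our tell-tales are modeled on Angluin's. The converse is a form of the locking argument of Blum and Blum~\cite{BB}, whose version for structures is in~\cite{MO} and \cite[Appendix~A.2]{FKS}. What we add is the choice of tell-tales, together with the observation that a standard exchange step (Lemma~\ref{lem:exchange}) lets these methods apply directly.

The statement itself needs one correction. With the definition of finite separability taken exactly as printed in~\cite{FKS}, one implication of the theorem is true and the other is false. We prove the true implication, give a counterexample to the other, and prove the full equivalence under the reading that the argument in~\cite{FKS} uses (see Remark~\ref{rem:printed} and Example~\ref{ex:printed}).

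\section{Learning from Informant}

We work in the setting of~\cite{FKS}. An \emph{equivalence structure} is a set with an equivalence relation. Its domain is $\omega$, unless we call the structure finite, in which case the domain is a finite subset of $\omega$. A \emph{copy} of $\A$ is a structure on $\omega$ isomorphic to $\A$.

Fix a uniformly computable list $(\M_e)_{e\in\omega}$ of equivalence structures that includes a copy of every computable one. A number $e$ is a \emph{conjecture for} $\A$ if $\M_e\cong\A$. A structure with no conjecture cannot be learned, so throughout a \emph{family} consists of computably presentable structures. (Theorem~\ref{thm:main} does not use the effectiveness of the list. It holds for any countable family, given a list that includes a copy of each member.)

An \emph{informant} for $\A$ is an infinite sequence that lists exactly the data $((x,y),v)$ with $x,y\in\omega$, where $v=1$ if $x$ and $y$ are equivalent in $\A$, and $v=0$ otherwise. A \emph{learner} is an arbitrary function from finite sequences of data to $\omega\cup\{?\}$.

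\begin{definition}
A learner $M$ \emph{learns} a family $\FrakA$ if, for each $\A\in\FrakA$ and each informant for a copy of $\A$, the outputs of $M$ on the initial segments of the informant converge to a conjecture for $\A$. We write $\FrakA\in\InfEx$ if some learner learns $\FrakA$.
\end{definition}

\subsection{Notation for Equivalence Structures}

Let $\A[s]$ be the restriction of $\A$ to $\{0,\ldots,s-1\}$. We write $\A\embedsFin\S$ if every $\A[s]$ embeds into $\S$. For $\A$ without infinite classes, the \emph{character} $\chara(\A)$ is the set of pairs $\langle k,i\rangle$ of positive integers such that $\A$ has at least $i$ classes of size exactly $k$. These pairs are the \emph{components} of $\A$.

A finite structure $\F$ is a \emph{block} of $\A$, written $\F\sqsubseteq\A$, if every class of $\F$ is a whole class of $\A$. The inclusion $\chara(\F)\subseteq\chara(\A)$ says that $\A$ has a block isomorphic to $\F$. Since a bijection between finite subsets of $\omega$ extends to a permutation of $\omega$, we have
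\begin{equation}\label{eq:block}
\chara(\F)\subseteq\chara(\A)\iff \F\text{ is a block of some copy of }\A. \tag{$*$}
\end{equation}

Tuples and enumerations are always without repetitions. For a tuple $\bar a=(a_0,\ldots,a_{n-1})$ from $\A$, let $M(\A,\bar a)$ be the output of $M$ on the data $((i,j),v)$ with $i,j<n$, where $v$ records whether $a_i$ and $a_j$ are equivalent in $\A$. These data are ordered by $\max(i,j)$, and then lexicographically. The value $M(\A,\bar a)$ does not change when $\bar a$ is moved by an embedding. The initial segments of an enumeration $a_0,a_1,\ldots$ of $\A$ give initial segments of one informant, for the copy of $\A$ in which $a_i$ is renamed $i$. Hence, if $M$ learns a family containing $\A$, then $M(\A,\bar a)$ is a conjecture for $\A$ for all sufficiently long initial segments $\bar a$ of that enumeration.

\section{Characterizing $\InfEx$ by Tell-Tales}\label{sec:main}

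In this section, the members of all families have no infinite classes.

\begin{definition}\label{def:limit}
Call $\A$ a \emph{rival} of $\S$ if $\A\embedsFin\S$ and $\A\not\cong\S$. A structure $\S$ without infinite classes is a \emph{limit} of a family $\FrakB$ in either of the following cases.
\begin{enumerate}
\item[(a)] $\FrakB$ has finitely many isomorphism types, and $\chara(\S)\subseteq\chara(\A)$ for some rival $\A\in\FrakB$ of $\S$.
\item[(b)] $\FrakB$ has infinitely many isomorphism types, all its members are rivals of $\S$, and each finite $D\subseteq\chara(\S)$ is contained in the characters of infinitely many pairwise nonisomorphic members of $\FrakB$.
\end{enumerate}
A family $\FrakA$ is \emph{finitely separable} if no member of $\FrakA$ is a limit of a subfamily of $\FrakA$.
\end{definition}

\begin{remark}\label{rem:printed}
As printed in \cite[Definition~3.1]{FKS}, clause~(b) asks only that each single component of $\S$ belong to infinitely many members. The proof of \cite[Theorem~3.3]{FKS} uses the clause for finite sets $D$, at the point where it chooses one structure $\S_0$ with $\chara(\B[s])\subseteq\chara(\S_0)$.

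Every limit in our sense is a limit in the printed sense. So the theorem below contains the implication ``finitely separable $\Rightarrow$ learnable'' exactly as printed. For families with finitely many isomorphism types, the two definitions coincide.
\end{remark}

Learnability and finite separability depend only on the isomorphism types in $\FrakA$. From now on we therefore take $\FrakA$ to be closed under copies.

\begin{definition}
A block $\F$ of $\S\in\FrakA$ is a \emph{tell-tale} for $\S$ if, for all $\A\in\FrakA$,
\[
\F\sqsubseteq\A\embedsFin\S\quad\Longrightarrow\quad\A\cong\S.
\]
\end{definition}

We need one fact about embeddings.

\begin{lemma}\label{lem:exchange}
Suppose that a finite structure $\B$ embeds into $\S$, and that $\F$ is a block of both. Then some embedding of $\B$ into $\S$ is the identity on $\F$.
\end{lemma}

\begin{proof}
An embedding places distinct classes of $\B$ inside distinct classes of $\S$. Suppose that a class $C$ of $\F$ is placed inside a class $C'\neq C$. Place $C$ in itself instead. If another class $X$ had been placed in $C$, move it to $C'$, where it fits because $|X|\leq|C|\leq|C'|$. This moves no class that was already placed in itself. After finitely many exchanges, every class of $\F$ is placed in itself, and we may map it by the identity.
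\end{proof}

\begin{thm}\label{thm:main}
For a family $\FrakA$ of equivalence structures without infinite classes, the following are equivalent.
\begin{enumerate}
\item $\FrakA$ is finitely separable.
\item Every member of $\FrakA$ has a tell-tale.
\item $\FrakA\in\InfEx$.
\end{enumerate}
\end{thm}

\begin{proof}
$(1)\Rightarrow(2)$: Suppose that $\S\in\FrakA$ has no tell-tale. Let $\F_n$ be the block of $\S$ formed by the classes of $0,\ldots,n$, and choose a rival $\A_n\in\FrakA$ of $\S$ with $\F_n\sqsubseteq\A_n$. Each finite subset of $\chara(\S)$ is contained in $\chara(\F_n)$, and hence in $\chara(\A_n)$, for all large $n$. If some $\A_m$ is isomorphic to $\A_n$ for infinitely many $n$, then $\chara(\S)\subseteq\chara(\A_m)$, and $\S$ is a limit of $\{\A_m\}$ by~(a). Otherwise, $\S$ is a limit of $\{\A_n:n\in\omega\}$ by~(b).

\smallskip

$(2)\Rightarrow(3)$: For $e\in\omega$ and a finite structure $\F$, say that $\A$ \emph{fits} $(e,\F)$ if $\F\sqsubseteq\A\embedsFin\M_e$. If $\A$ does not fit, then either
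\begin{itemize}
\item for some $x\in\F$, some $y$ lies in exactly one of the $\A$-class and the $\F$-class of $x$; or
\item some $\A[s]$ does not embed into $\M_e$.
\end{itemize}
Any informant for $\A$ eventually labels this pair $(x,y)$, or all pairs from this $\A[s]$. From then on we say that the data \emph{refute} $(e,\F)$. A pair that $\A$ fits is never refuted.

Call $(e,\F)$ \emph{safe} if every member of $\FrakA$ that fits it is isomorphic to $\M_e$. Fix a list of the countably many safe pairs. The learner outputs the number $e$ from the first unrefuted pair on the list, or $?$ if there is none.

Every $\A\in\FrakA$ fits a safe pair, namely a conjecture for $\A$ together with a tell-tale for $\A$. Let $(e,\F)$ be the first pair on the list that $\A$ fits. On any informant for $\A$, the finitely many earlier pairs are eventually refuted, so the learner converges to $e$. By safety, $\M_e\cong\A$.

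\smallskip

$(3)\Rightarrow(1)$: Suppose that $M$ learns $\FrakA$ and that $\S\in\FrakA$ is a limit of a subfamily. Call a tuple $\bar a$ from $\S$ \emph{bad} if $M(\S,\bar a)$ is not a conjecture for $\S$. We claim that every tuple $\bar a$ from $\S$ extends to a bad one.

Since all classes are finite, we may first extend $\bar a$ so that it lists a block $\F$ of $\S$. Either clause of Definition~\ref{def:limit} gives a rival $\A\in\FrakA$ of $\S$ with $\chara(\F)\subseteq\chara(\A)$, and by~\eqref{eq:block} we may assume $\F\sqsubseteq\A$. Continue $\bar a$ to an enumeration of $\A$, and take an initial segment $\bar b$ extending $\bar a$ such that $M(\A,\bar b)$ is a conjecture for $\A$. The substructure of $\A$ on $\bar b$ embeds into $\S$, and by Lemma~\ref{lem:exchange} it does so by a map $h$ that fixes $\bar a$. Then $h(\bar b)$ extends $\bar a$. It is bad, because $M(\S,h(\bar b))=M(\A,\bar b)$ and $\A\not\cong\S$.

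Now start from the empty tuple, and alternately pass to a bad extension and append the least missing number. This enumerates $\S$ with infinitely many bad initial segments, contradicting that $M$ learns $\FrakA$.
\end{proof}

Tell-tales also make it easy to see that the correction in Remark~\ref{rem:printed} is needed.

\begin{example}\label{ex:printed}
Let $\FrakA$ consist of the structures of types
\[
\S=[1:\omega,\,2:\omega,\,3:\omega]\qquad\text{and}\qquad \A_{k,n}=[k:\omega,\,3:n],
\]
for $k\in\{1,2\}$ and $n\in\omega$. The $\A_{k,n}$ are pairwise nonisomorphic rivals of $\S$, and each single component of $\S$ belongs to infinitely many of them. So $\FrakA$ is not finitely separable in the printed sense.

Nevertheless, $\FrakA\in\InfEx$ by Theorem~\ref{thm:main}. A block of type $[1:1,2:1]$ is a tell-tale for $\S$, since no $\A_{k,n}$ has classes of both sizes. A block of type $[k:1,3:n]$ is a tell-tale for $\A_{k,n}$. Indeed, a member of $\FrakA$ that finitely embeds into $\A_{k,n}$ has type $\A_{l,m}$ with $m\leq n$, and having this block forces $l=k$ and $m=n$.
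\end{example}

\subsection{The Complexity of the Learner}

A family is \emph{uniformly enumerable} if, for some computable $f$, the sequence $(\M_{f(i)})_{i\in\omega}$ lists its isomorphism types without repetition. For such families, unsafe pairs can be eliminated as the learner goes along, which recovers the upper bound of \cite[Theorem~3.7]{FKS}.

\begin{corollary}
A uniformly enumerable, finitely separable family without infinite classes has a $\mathbf{0}''$-computable learner.
\end{corollary}

\begin{proof}
By~\eqref{eq:block}, a pair $(f(i),\F)$ is unsafe exactly when some $j\neq i$ satisfies
\[
\chara(\F)\subseteq\chara(\M_{f(j)})\qquad\text{and}\qquad \M_{f(j)}\embedsFin\M_{f(i)}.
\]
The first condition is $\Sigma^0_2$ and the second is $\Pi^0_2$, so $\mathbf{0}''$ decides whether a given $j$ witnesses that a given pair is unsafe. It also decides whether a finite sequence of data refutes a pair, since embeddability of a finite structure into $\M_e$ is $\Sigma^0_1$.

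List all pairs $(f(i),\F)$ effectively. On data of length $n$, discard from the first $n$ pairs those that are refuted or have a witness $j\leq n$. Output the conjecture of the first remaining pair, or $?$ if none remains. A pair is eventually discarded for good if it is unsafe or the target does not fit it, and otherwise it is never discarded. By Theorem~\ref{thm:main}, the target fits some safe pair on the list. The learner converges to the conjecture of the first such pair, and this conjecture is correct.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Angluin}
D.~Angluin.
\newblock Inductive inference of formal languages from positive data.
\newblock {\em Information and Control}, 45:117--135, 1980.

\bibitem{BFRSV}
N.~Bazhenov, E.~Fokina, D.~Rossegger, A.~Soskova, and S.~Vatev.
\newblock Learning families of algebraic structures from text.
\newblock arXiv:2402.05744, 2024.

\bibitem{BFS}
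N.~Bazhenov, E.~Fokina, and L.~San~Mauro.
\newblock Learning families of algebraic structures from informant.
\newblock {\em Information and Computation}, 275:104590, 2020.

\bibitem{BB}
L.~Blum and M.~Blum.
\newblock Toward a mathematical theory of inductive inference.
\newblock {\em Information and Control}, 28:125--155, 1975.

\bibitem{CR}
V.~Cipriani and D.~Rossegger.
\newblock Uniformity in learning structures.
\newblock arXiv:2512.01867, 2025.

\bibitem{FKS}
E.~Fokina, T.~K\"otzing, and L.~San~Mauro.
\newblock Limit learning equivalence structures.
\newblock In {\em Proceedings of the 30th International Conference on Algorithmic Learning Theory}, PMLR 98:383--403, 2019.
\newblock Statements and numbering are cited from arXiv:1902.08006.

\bibitem{Gold}
E.~M. Gold.
\newblock Language identification in the limit.
\newblock {\em Information and Control}, 10:447--474, 1967.

\bibitem{KMV}
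J.~F. Knight, S.~Miller, and M.~Vanden~Boom.
\newblock Turing computable embeddings.
\newblock {\em Journal of Symbolic Logic}, 72:901--918, 2007.

\bibitem{MO}
E.~Martin and D.~Osherson.
\newblock {\em Elements of Scientific Inquiry}.
\newblock MIT Press, 1998.

\bibitem{RSS}
D.~Rossegger, T.~Slaman, and T.~Steifer.
\newblock Learning equivalence relations on Polish spaces.
\newblock arXiv:2403.17493, 2024.

\end{thebibliography}

\end{document}
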